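# The exploration window of minimum norm uncertainty sampling in the distance-weighted continuum model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Miller and Calder proved that minimum norm uncertainty sampling, in a distance-weighted continuum model, finds every cluster within a packing number of queries. They assume that the decay parameter $\tau$ is large relative to the background density $\delta$, and that no query falls in the background. We drop the second assumption for smooth clusters of density one in a connected background of small constant density $\delta$, in fixed dimension $d\ge2$. If $\delta^2\lesssim\tau\lesssim\delta\log^2(1/\delta)$ and the labels lie in distinct clusters, every query finds a new cluster until none is left. Both endpoints are sharp up to constants. Above this window the method *avoids* the clusters: after boundedly many steps, no query enters one before a step of order $(\delta^{-1}\min\{1,\tau/\log^2(1/\delta)\})^{d/(\alpha+2)}$, where $\alpha$ is the reweighting exponent. Up to a vanishing tolerance in distance, we prove a matching upper bound on the number of background queries made during exploration. Finally, for large $d$ and $\alpha\ge3d/2$, we construct two clusters whose exploration takes $e^{cd}$ queries for every positive schedule of $\tau$, even if background queries are forbidden.

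**Key words.** active learning, uncertainty sampling, lower bounds, continuum limit, high-contrast elliptic equations

**MSC codes.** 35J15, 35B25, 68T05, 35Q68

## 1 Introduction

An active learner chooses which data points to label. When the data form clusters, its first task is to obtain a label from each of them. Miller and Calder [15] proposed to do this by querying the point where the output of a reweighted Laplacian classifier has the smallest norm. A parameter $\tau$ makes that output decay away from the labels, so unexplored regions attract queries.

Their guarantee [15, Section 4.2] concerns a continuum model in which the density is at most $\delta$ around an unexplored cluster. If $\tau/\delta$ is large, each cluster receives at most a packing number of queries before all clusters are labeled. As they point out, the argument assumes that no query lands between the clusters. They describe an outlier filter for this purpose and report that their experiments did not need it.

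We ask whether the packing number can be reduced and whether the assumption can be removed. For clusters of density one in a background of density $\delta\ll1$, both are possible when
$$\delta^2\lesssim\tau\lesssim\delta\log^2(1/\delta).$$
In this window, starting from labels in distinct clusters, each query finds a new cluster (Theorem 3.1). However, the window covers only a logarithmic part of the range $\tau\gtrsim\delta$ allowed in [15]. Above it, after boundedly many steps, the queries stay out of every cluster for a time that we determine (Theorem 3.3).

For example, take two congruent balls with one label inside the first. For $\tau=\delta^{3/2}$, the first query finds the second ball. For $\tau=1$, at least
$$c\big(\delta\log^2(1/\delta)\big)^{-d/(\alpha+2)}$$
queries are needed. Thus at fixed $\tau$, better separation makes discovery slower, while random sampling needs $O(1)$ queries on average.

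These results concern fixed dimension. For steep weights, Theorem 3.5 gives an example in which exploration takes exponentially many queries in $d$, whatever the positive values of $\tau$ and even when the background is filtered out.

### 1.1 Previous work

The closest work is [15], whose model comes from the properly weighted Laplacian of Calder and Slepčev [5]. We use their radial barriers and a version of the trace inequality in [5].

Miller and Murray [16] proved that $K$ queries suffice to find $K$ clusters with a different method, Dirichlet active learning, under assumptions on its propagation operator. Karzand and Nowak [12] study cluster discovery for another criterion. Later work on minimum norm sampling selects $\tau$ by graph curvature [9] or uses Fermat distances [3]; see also [2]. Lower bounds are known for margin sampling with linear classifiers in high dimension [18]. We know of no earlier lower bound on the exploration time of minimum norm sampling with large $\tau$.

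It is classical that farthest-first traversal [8] is sensitive to outliers [6], and that designs with well-separated points favor the boundary [17]. The effect in Theorem 3.3 is different. In that setting Euclidean farthest-first traversal finds every cluster in $O(1)$ steps, whereas minimum norm sampling surrounds a cluster with labels without entering it. Measuring decay by a weighted distance is an idea of Agmon [1]. We need estimates of this kind with a sharp exponent, uniformly in the density contrast and in the labeled set, which itself determines the coefficients.

### 1.2 Overview of paper

Section 2 describes the model and Section 3 states the results. All proofs are in the Supplemental Material (Section 5).

### 1.3 Notation

We write $B_r(x)$ for the open ball, $B_r=B_r(0)$, and $\operatorname{avg}$ and $\operatorname{osc}$ for the mean and the oscillation. The positive constants $c,C$ may change from line to line. They may depend on $d$, $\alpha$, the number of classes and the geometry, and in Theorem 3.3 on the initial labeled set. They never depend on $\tau$, $\delta$ or the queries. We write $a\asymp b$ when $cb\le a\le Cb$.

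## 2 Model setup and acquisition function

Let $\Omega\subset\mathbb R^d$ be an open box, with $d\ge2$, and let $\alpha>d-2$. Let $\mathcal L\subset\overline\Omega$ be a finite nonempty set of labeled points, with classes in $\{1,\dots,J\}$. Put
$$D(x)=\operatorname{dist}(x,\mathcal L),\qquad \gamma=1+D^{-\alpha}.$$
For $\tau>0$ and a density $\rho$ bounded above and below by positive constants, let $u_i$ minimize
$$\int_\Omega\gamma\rho^2|\nabla u|^2+\tau\rho u^2\,dx$$
subject to $u=1$ at labels of class $i$ and $u=0$ at the other labels. The constraints make sense by the trace theorem [5, Theorem 2.2]. The minimizer is unique, takes values in $[0,1]$, and solves
$$\operatorname{div}(\gamma\rho^2\nabla u_i)=\tau\rho u_i\quad\text{in }\Omega\setminus\mathcal L\tag{2.1}$$
with Neumann conditions on $\partial\Omega$. It is continuous, including at the labels, by [5, Lemma 2.3] and local elliptic estimates.

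Starting from a set $\mathcal L_0$, the query $x_n$ is any minimizer over $\overline\Omega$ of
$$\mathcal A=(u_1^2+\dots+u_J^2)^{1/2},$$
computed from $\mathcal L_{n-1}$. It receives a class, and $\mathcal L_n=\mathcal L_{n-1}\cup\{x_n\}$. Unless stated otherwise, the classes returned are arbitrary.

This is the model in which the theorems of [15] are proved. The experiments there use finite graphs and a weight obtained from a Poisson equation. We make no claim about that weight.

Set $S=\sum_iu_i$ and $w=-\log S$. Then $J^{-1/2}S\le\mathcal A\le S\le1$, so every query satisfies
$$w(x_n)\ge\max w-\tfrac12\log J.\tag{2.2}$$

**Assumption 2.1.** The clusters $\Omega_1,\dots,\Omega_K$ are connected open sets with smooth boundaries and disjoint closures in $\Omega$. The background $G=\overline\Omega\setminus\bigcup_j\overline{\Omega_j}$ is connected. The density is $1$ on the clusters and $\delta$ on $G$, where $0<\delta\le\delta_0$ and $\delta_0$ is a sufficiently small constant.

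Normalizing $\rho$ only changes $\tau$ by a factor bounded above and below. We call a cluster *labeled* if its closure contains a label.

## 3 Continuum analysis of cluster exploration

### 3.1 One query per cluster

**Theorem 3.1.** *Let Assumption 2.1 hold, and suppose the labels lie in the closures of distinct clusters. There are constants $C_*,c_*,c$ such that the following hold.*

*(a) If*
$$C_*\delta^2\le\tau\le c_*\delta\log^2(1/\delta)\tag{3.1}$$
*and some cluster is unlabeled, then every minimizer of $\mathcal A$ lies in the closure of an unlabeled cluster. Hence, from such a set $\mathcal L_0$, all clusters are labeled after exactly $K-|\mathcal L_0|$ queries.*

*(b) If $\tau\le c\delta^2$, $K\ge4$, and exactly one cluster is unlabeled, then two classes can be assigned to the labels so that no minimizer of $\mathcal A$ lies in the closure of that cluster.*

Part (a) replaces the packing number by one, for clusters of any smooth shape and without a filter. Part (b) shows that the lower endpoint is sharp.

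### 3.2 Cluster avoidance for larger decay parameters

Define
$$\lambda=\sqrt{\tau/\delta},\qquad E=\log(1/\delta)+\sqrt\tau,\qquad h=(E/\lambda)^{2/(\alpha+2)},$$
and
$$N=h^{-d}\asymp\left(\frac1\delta\min\Big\{1,\frac{\tau}{\log^2(1/\delta)}\Big\}\right)^{d/(\alpha+2)}.$$

**Definition 3.2.** A cluster $U$ is *exposed* if some $y_0\in\partial U$ has positive principal curvatures and satisfies $\operatorname{dist}(y_0,\Omega_j)>\operatorname{dist}(U,\mathcal L_0)$ for every other cluster $\Omega_j$.

Every cluster has a boundary point with positive principal curvatures, for instance one farthest from the origin. So a cluster is exposed whenever it is closer to $\mathcal L_0$ than to the other clusters. The second ball in the example of Section 1 is also exposed, with $y_0$ its point farthest from the first ball.

**Theorem 3.3.** *Let Assumption 2.1 hold, and fix any $\mathcal L_0$. There are positive constants $c,C,n_0,\kappa$ such that the following hold.*

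*(a) For every $\tau>0$ and every cluster $U$,*
$$\operatorname{dist}(x_n,U)\ge cn^{-1/d}\qquad\text{for }n_0\le n\le cN.\tag{3.2}$$
*If $U$ is exposed, this holds for $1\le n\le cN$. The same conclusions hold for any schedule $\tau_n\ge\tau$.*

*(b) Fix $\tau\ge c_*\delta\log^2(1/\delta)$ and let $\eta=\delta^\kappa h$. Call a query wasted if it is at distance at least $\eta$ from all clusters, and is made while some cluster is at distance at least $\eta$ from all labels. At most $CN$ queries are wasted. If some initially unlabeled cluster is exposed, at least $cN-n_0$ are wasted.*

**Remark 3.4.** The background has mass $O(\delta)$, yet it receives every query in (3.2). If an exposed unlabeled cluster is the only region of its class, all of it is misclassified throughout the first $cN$ steps. Taking $cN\ge K$ shows that the upper endpoint in (3.1) is sharp. Part (b) uses the tolerance $\eta$ and does not assert that a query eventually lands inside each cluster.

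Informally, for large $\lambda$ the method selects the point farthest from the labels in a metric that shrinks each cluster to a point. Once the influence of a label reaches one side of a cluster, it spreads through the cluster at almost no cost. Some background point next to another part of the boundary is then farther away than the whole cluster. This continues until the gaps between labels shrink to size $h$.

### 3.3 Exploration bounds in high dimensions

We now drop Assumption 2.1. Let $\Omega$ be the cube centered at the origin with circumradius $R=1/4$, and set
$$F=\{x\in\overline\Omega:|x|\ge0.9R\}.$$
To allow for a filter, we minimize $\mathcal A$ over any closed set $Q$ with $F\subset Q\subset\overline\Omega$.

**Theorem 3.5.** *Let $d$ exceed an absolute constant, let $\alpha\ge3d/2$, and let $\log\rho$ be $(d/300)$-Lipschitz. Suppose that $|\mathcal L|<e^{d/800}$ and that $J$ classes occur among the labels. For every $\tau>0$, a minimizer $x$ of $\mathcal A$ over $Q$ with $\mathcal A(x)\le1/J$ satisfies*
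$$D(x)\ge0.99\max D\qquad\text{and}\qquad x\in F.$$

The condition $\mathcal A(x)\le1/J$ is automatic while only one class has been seen.

**Example 3.6.** Take the clusters $\Omega_1=F$ and $\Omega_2=\{x\in\overline\Omega:|x|\le0.7R\}$, with classes 1 and 2. Both are connected, since $\Omega_2$ is convex and each point of $F$ can be moved outward within $F$ to the edges of the cube. Let
$$\log\rho(x)=-\tfrac d{300}\operatorname{dist}\big(|x|,[0,0.7R]\cup[0.9R,\infty)\big).$$
The density is $1$ on both clusters and drops to $e^{-d/12000}$ between them.

For uniform $x$, the quantity $|x|^2/R^2$ is an average of $d$ independent variables in $[0,1]$ with mean $1/3$. By Hoeffding's inequality [10], $\Omega_2$ carries at least a fraction $1-e^{-d/21}$ of the mass.

Start with one label in $\Omega_1$. By Theorem 3.5 and induction, $x_n\in\Omega_1$ for all $n<e^{d/800}$. This holds for every schedule $\tau_n>0$, even with $Q=\Omega_1\cup\Omega_2$. So the packing number in [15] cannot in general be replaced by a quantity subexponential in $d$.

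## 4 Conclusion

Under Assumption 2.1, minimum norm sampling finds one new cluster per query within the window (3.1), and the guarantee extends no further, up to constants. Increasing $\tau$ beyond the window makes the method cover the background first. In high dimension with steep weights, exploration can take exponentially long for every positive $\tau$. It remains open whether the Poisson weight used in practice has similar limitations.

---

# SUPPLEMENTAL MATERIAL

## 5 Proofs from continuum analysis

We extend all sets and functions to $\mathbb R^d$ by even reflection across the faces of $\Omega$, and identify each cluster with its mirror images. Distances from points of $\overline\Omega$ to labels and clusters are unchanged, and (2.1) holds in $\mathbb R^d\setminus\mathcal L$.

Differential inequalities are meant in the sense of distributions, away from $\mathcal L$. The comparison principle applies to a continuous subsolution $v$ and supersolution $\phi$, with labels counted as boundary points, by testing with $(v-\phi-\varepsilon)_+$. Since $D$ is a minimum of cones,
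$$|\nabla D|=1\ \text{ a.e.},\qquad\Delta D\le(d-1)/D.\tag{5.1}$$

### 5.1 Preliminary estimates

Assumption 2.1 is in force in Sections 5.1–5.3. The estimates in this subsection hold for every labeled set and every $\tau>0$. The letter $u$ denotes $S$ or any $u_i\not\equiv0$. Such a function is positive off $\mathcal L$.

Let $\Gamma=\bigcup_j\partial\Omega_j$, with unit normal $\nu$ pointing into $G$, and put
$$t=\operatorname{dist}(\cdot,\Gamma),\qquad\ell=\min\{D,t\},\qquad G_r=G\cap\{t\ge r\}.$$
Fix $t_0\le1$ so small that the $4t_0$-neighborhoods of the cluster boundaries are disjoint tubular neighborhoods inside $\Omega$. For $r\le t_0$, any two points of $G_r$ in the box, or of $\Omega_j\cap\{t\ge r\}$, are joined within that set by a path with
$$\text{length}\le C,\qquad\int\frac{ds}t\le C\log\frac2r.\tag{5.2}$$
To construct it, first move along normals to the set $\{t\ge t_0\}$.

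Define $\Phi(s)=\int_0^s(1+r^{-\alpha})^{-1/2}dr$. This function is convex, $\Phi'\le1$, and $\Phi'(as)\le a^{\alpha/2}\Phi'(s)$ for $a\ge1$. On bounded intervals, $\Phi(s)\asymp s\Phi'(s)\asymp s^{1+\alpha/2}$.

Off $\Gamma$, equation (2.1) reads
$$\Delta_\gamma u:=\Delta u+\nabla\log\gamma\cdot\nabla u=k^2u,\qquad k=\sqrt{\tau/\rho}\;\Phi'(D)\le\lambda,$$
and $|\nabla\log\gamma|=2|\nabla\log k|\le\alpha/D$. Let $\beta=\min\{1,(\alpha+2-d)/2\}$. By (5.1), wherever $D\le c$,
$$\Delta_\gamma D^\beta\le\beta\Big(\beta+d-2-\frac\alpha{1+D^\alpha}\Big)D^{\beta-2}\le-\frac{\beta^2}2D^{\beta-2}.\tag{5.3}$$

**Lemma 5.1** (Integral bounds). *If $U$ is a cluster with $\operatorname{dist}(U,\mathcal L)\ge s$ and $0<s\le t_0$, then*
$$\tau\int_Uu\le C\delta^2s^{-\alpha-2}.\tag{5.4}$$
*For $z\in\mathcal L$ and $s\le\operatorname{diam}\Omega$,*
$$\operatorname{avg}_{B_s(z)}(1-S)^2\le Cs^{\alpha+2-d}\,\tau/\delta^2.\tag{5.5}$$

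*Proof.* Take a standard cutoff $\chi$ equal to $1$ on $U+B_{s/4}$ and supported in $U+B_{s/2}$. Then $\tau\int\rho u\chi=\delta^2\int_Gu\operatorname{div}(\gamma\nabla\chi)$, which gives (5.4).

Comparing the energy of $S$ with that of the constant $1$ gives $\int_\Omega\gamma|\nabla S|^2\le C\tau/\delta^2$. Along almost every ray from $z$, for $s'\le s$,
$$|1-S(z+s'\omega)|^2\le\int_0^sr^{\alpha+1-d}dr\int_0^s|\partial_rS|^2r^{d-1-\alpha}dr.$$
Integrating and using $\gamma\ge|x-z|^{-\alpha}$ gives (5.5). ∎

**Lemma 5.2** (Gradient bounds). *Let $\varepsilon,M>0$. Off $\Gamma\cup\mathcal L$:*

*(a) $|\nabla\log u|\le(1+\varepsilon)k+C_\varepsilon/\ell$;*

*(b) $w\le C_M$ wherever $D\le t/2$ and $kD\le M$;*

*(c) $|\nabla w|\le(1+\varepsilon)k+C_\varepsilon/t$ wherever $w>C_\varepsilon$.*

*Proof.* (a) If $k\ell\le M$ at $x$, Harnack's inequality and the interior gradient estimate on $B_{\ell/2}(x)$ give $|\nabla\log u|\le C_M/\ell$. So it suffices to show that $|\nabla\log u|\le(1+\varepsilon)k$ when $k\ell$ is large.

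Suppose this fails along a sequence with $k\ell\to\infty$, and consider the functions $u(x+y/k(x))/u(x)$. Their drift coefficients tend to $0$ and their potentials tend to $1$, locally uniformly. By Harnack's inequality and $W^{2,p}$ estimates, a subsequence converges in $C^1_{\rm loc}$ to a positive solution of $\Delta v=v$ on $\mathbb R^d$. Every such solution has the form $\int_{|\xi|=1}e^{\xi\cdot y}d\mu(\xi)$ with $\mu\ge0$ [4]. Hence $|\nabla v|\le v$, a contradiction.

(b) Let $z$ be a label nearest to the point $x$, and let $s=D(x)$. The ball $B_s(z)$ misses $\Gamma$, and $k\le M/s$ there. Choose $r=cs$ so that (5.3) holds on $B_r(z)$, and set
$$\psi=A(D/r)^\beta+|y-z|^2/r^2.$$
Since $D\le r$ on this ball, a large $A=A(M)$ gives
$$\Delta_\gamma\psi\le\frac{-A\beta^2/2+2d+2\alpha}{rD}\le-k^2\le\Delta_\gamma(1-S).$$
By comparison, $1-S\le\psi$. Thus $S\ge1/2$ at the point of $[z,x]$ at distance $c_Ms$ from $z$. Now integrate (a) over the rest of the segment, where $\ell\ge c_Ms$ and $k\le M/s$.

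(c) Apply (a) with $\varepsilon/2$. This gives the bound wherever $D>t/2$ or $kD>2C_{\varepsilon/2}/\varepsilon$. At all other points, (b) bounds $w$. ∎

By (c) with $\varepsilon=1$, any path from $x$ to $y$ that avoids $\Gamma$ satisfies
$$|w(x)-w(y)|\le C+\int\Big(2k+\frac Ct\Big)ds,\tag{5.6}$$
however close it passes to the labels.

**Lemma 5.3** (Crossing the interface). *Let $x\in\Gamma$, $r\le c$, $\lambda r\le1$ and $D(x)\ge10r$. Then*
$$\inf_{B_{2r}(x)}u\ge c\,u(x-r\nu(x)),\qquad\operatorname{osc}_{B_r(x)}\log u\le C\log(1/\delta).$$

*Proof.* Let $p=x-r\nu(x)$ and $B'=B_{r/2}(p)$. By Lemma 5.2(a), $u\asymp u(p)$ on $B'$. On $B_{4r}(p)$ we have $\gamma\asymp\gamma(x)$, $|\nabla\log\gamma|\le C/r$ and $k\le1/r$. For a large constant $A$, the function
$$\psi(y)=\big(e^{-A|y-p|^2/r^2}-e^{-16A}\big)_+$$
therefore satisfies $\Delta_\gamma\psi-k^2\psi\ge cr^{-2}$ on $B_{4r}(p)\setminus B'$.

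Consider the measure $\mu=\operatorname{div}(\gamma\rho^2\nabla\psi)-\tau\rho\psi$. On $\Gamma\cap B_{4r}(p)$ we have $(y-p)\cdot\nu(y)\ge r-Cr^2\ge0$. So the interface term $(\delta^2-1)\gamma\,\partial_\nu\psi$ of $\mu$ is nonnegative, as is its term on $\partial B_{4r}(p)$. Comparison on the annulus gives $u\ge c\,u(p)\psi$, which proves the first claim.

Testing (2.1) with $\psi$ gives $\int u\,d\mu=0$. Since $|\mu|\le C\gamma(x)r^{-2}$ on $B'$, it follows that
$$\int_{B_{4r}(p)}\rho^2u\le C\int_{B'}u\le Cr^du(p).$$
Moser's local bound states that a nonnegative subsolution of a divergence form equation with ellipticity ratio $\Lambda$ satisfies $\sup_{B_r}u\le C\Lambda^C\operatorname{avg}_{B_{2r}}u$, with $C=C(d)$; see [11, Theorem 1.1]. Here $\Lambda\le C\delta^{-2}$, so $\sup_{B_r(x)}u\le\delta^{-C}u(p)$. This proves the second claim. ∎

**Lemma 5.4** (Lower bound on $S$).

*(a) $\operatorname{osc}_{\overline U}w\le CE$ for every cluster $U$.*

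*(b) If $x\in G$ and $x'\in\Gamma$ is nearest to $x$, then*
$$|w(x)-w(x')|\le CE+2\lambda t(x)\,\Phi'(D(x)+t(x)).$$

*(c) For every $\varepsilon>0$, $w\le(1+\varepsilon)\lambda\Phi(D)+C_\varepsilon E$ everywhere.*

*Proof.* The proof has three steps.

1\. Let $r=e^{-C_0E}$ with $C_0$ large. We claim that $w(x)\le CE$ whenever $s:=D(x)\le11r$. Both $\lambda$ and $\sqrt\tau/\delta$ are at most $e^E$. Hence $\lambda s\le1$, and (5.5) on the ball of radius $2s$ about the nearest label gives a point of $B_{s/100}(x)$ where $S\ge1/2$. If $t(x)\ge s/50$, the claim follows from Lemma 5.2(a). Otherwise it follows from Lemma 5.3, with radius $s/20$, at the point of $\Gamma$ nearest to $x$.

2\. For every $x\in\Gamma$ we now have $\operatorname{osc}_{B_r(x)}w\le CE$. This follows from Lemma 5.3 if $D(x)\ge10r$, and from step 1 otherwise. Part (a) follows from (5.2) and (5.6), since $k\le\sqrt\tau$ in a cluster. Part (b) follows from (5.6) along the part of $[x',x]$ outside $B_r(x')$.

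3\. Take $C_\varepsilon$ from Lemma 5.2(c) and put $M=C_\varepsilon/\varepsilon$. Call a point *regular* if it lies in $G$ and satisfies $kt>M$ and $w>C_\varepsilon$. At regular points,
$$|\nabla w|\le(1+2\varepsilon)\lambda\Phi'(D).$$

We claim that the values of $w$ at all other points lie in $K+1$ intervals of total length at most $C'_\varepsilon E$. By (a), we need only consider points of $G$ with $kt\le M$. If $D\le t/2$, Lemma 5.2(b) bounds $w$. If $D>t/2$, then $\lambda t\Phi'(D+t)\le3^{\alpha/2}M$, so (b) places $w$ within $C'_\varepsilon E$ of its values on a cluster. This proves the claim.

On the segment from the nearest label to a point $x$, the function $D$ is arclength. The regular part of the segment therefore has an image under $w$ of measure at most $(1+2\varepsilon)\lambda\Phi(D(x))$. The image of the whole segment contains $[0,w(x)]$. Renaming $\varepsilon$ gives (c). ∎

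**Lemma 5.5** (Upper bound on $S$). *Let $x\in G$, $0<s\le R\le D(x)$ and $s\le t(x)$. Let $m$ be the supremum of $S$ on $\Gamma\cap B_R(x)$, or $0$ if that set is empty. For $0<\varepsilon<1$,*
$$S(x)\le C_\varepsilon\big(e^{-(1-\varepsilon)\lambda\Phi(R)}+m\,e^{-(1-\varepsilon)\lambda\Phi(s)}\big).$$
*Moreover, everywhere off $\Gamma$,*
$$w\ge\tfrac12\sqrt{\tau/\rho}\;\Phi(\ell)-C.\tag{5.7}$$

*Proof.* We may take $\varepsilon$ small. Let $\varrho(y)=(|y-x|^2+\varepsilon^2R^2)^{1/2}$. On the ball $B'_R=\{\varrho\le(1-\varepsilon)R\}$ define
$$\phi_R=\exp\big(-(1-\varepsilon)\lambda[\Phi(R-\varrho)-\Phi(\varepsilon R)]\big).$$
There $D\ge R-\varrho\ge\varepsilon R$ and $\Delta\varrho\le d/(\varepsilon R)$. Since $\Phi$ is convex, in $G\cap B'_R$ we have
$$\frac{\Delta_\gamma\phi_R}{\phi_R}\le(1-\varepsilon)^2k^2+\frac{d+\alpha}{\varepsilon R}k\le k^2,$$
provided $\lambda\Phi(R)\ge C_\varepsilon$. If this condition fails, take $\phi_R\equiv1$ instead. In both cases $\phi_R$ is a positive supersolution, equals $1$ on $\partial B'_R$, and satisfies
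$$\phi_R(x)\le C_\varepsilon e^{-(1-C\varepsilon)\lambda\Phi(R)}.$$

Comparison on $G\cap B'_R$ gives $S\le\phi_R+m$. A second comparison, on $B'_s\subset G\cap B'_R$, gives $S\le\phi_R+m\phi_s$. Renaming $\varepsilon$ proves the first bound. Taking $s=R=\ell(x)$ gives (5.7) in $G$. In a cluster, use the same barrier with $\sqrt\tau$ in place of $\lambda$. ∎

### 5.2 Proofs from Section 3.1

*Proof of Theorem 3.1.* In both parts $\tau\le\sqrt\delta$, since $\delta$ is small. The proof has four steps.

1\. *Labeled clusters.* Let $z\in\overline{\Omega_j}$ have class $i$. Near $z$ we have $D=|y-z|$. Let $\zeta$ be a fixed smooth function that agrees near $\Gamma$ with the signed distance, positive in $G$, and put $\psi=D^\beta e^{\zeta/t_0}$.

The exterior ball condition gives $(y-z)\cdot\nu(y)\ge-|y-z|^2/(2t_0)$ on $\partial\Omega_j$. Hence $\partial_\nu\psi\ge0$ there, and the interface term $(\delta^2-1)\gamma\,\partial_\nu\psi$ is nonpositive. With (5.3), this yields
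$$\operatorname{div}(\gamma\rho^2\nabla\psi)\le-c\gamma\rho^2D^{\beta-2}\quad\text{on }B_c(z).$$
Also $\operatorname{div}(\gamma\rho^2\nabla(1-u_i))\ge-\gamma\rho^2\lambda^2$. For $s=c/(1+\lambda)$, comparison gives $1-u_i\le Cs^{-\beta}\psi$ on $B_s(z)$. So $u_i\ge1/2$ on $B_{20r}(z)$, where $r=c'/(1+\lambda)$.

We spread this bound in three stages, each costing a factor of at most $e^{C(1+\lambda)}$. First apply Lemma 5.2(a) along the paths (5.2) in $\Omega_j\cap\{t\ge r\}$, stopped when they reach $B_{20r}(z)$. Next apply the first bound of Lemma 5.3 at the points of $\partial\Omega_j\setminus B_{10r}(z)$. Finally apply Lemma 5.2(a) along paths in $G_r$. We obtain
$$u_i\ge\mu_0:=e^{-C(1+\lambda)}\quad\text{on }(\Omega_j+B_{2r})\cup G_r.\tag{5.8}$$

2\. *Unlabeled clusters.* Let $U$ be unlabeled, with collar $V=\{y\in G:\operatorname{dist}(y,U)<t_0\}$. On $U+B_{2t_0}$, the weight $\gamma$ is bounded and Lipschitz with uniform constants. By [13], $u$ is $C^{1,\theta}$ up to $\partial U$ from each side, for some fixed $\theta>0$. The normal derivatives satisfy $\partial_\nu u|_U=\delta^2\partial_\nu u|_V$.

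Write $\bar u=\operatorname{avg}_Uu$. The $C^{1,\theta}$ estimates for the conormal problem [14, Chapter 5] and the Dirichlet problem [7, Section 8.11], together with $0\le u\le1$, give
$$\|u-\bar u\|_{C^{1,\theta}(U)}\le C\big(\tau\|u\|_{L^\infty(U)}+\delta^2\|u\|_{C^{1,\theta}(V)}\big),$$
$$\|u\|_{C^{1,\theta}(V)}\le C\big(1+\lambda^2+\|u\|_{C^{1,\theta}(U)}\big).$$
By (5.4), $\tau\bar u\le C\delta^2$. Since $\tau$ and $\delta$ are small, we can absorb terms to get
$$\|u-\bar u\|_{C^{1,\theta}(U)}\le C\delta^2(1+\lambda^2),\qquad\|u\|_{C^{1,\theta}(U)}\le C\delta^2/\tau.\tag{5.9}$$
The second bound uses $\tau\le\sqrt\delta$.

3\. *Proof of (a).* In $V$, write each nonzero $u_i$ as a sum $v+v'$ of solutions, where $v=u_i$ on $\partial U$ and $v=0$ on the outer boundary. By (5.9), the maximum principle and the Dirichlet estimate,
$$|\nabla v|\le C(1+\lambda^2)\delta^2/\tau.$$
For $A=C(1+\lambda)$, the function $e^{At}-1$ is a subsolution in $V$. So (5.8) gives $v'\ge\mu_0e^{-At_0}(e^{At}-1)$. Hence, for $y\in\partial U$ and $0<s<t_0$,
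$$u_i(y+s\nu)-u_i(y)\ge s\Big(e^{-C(1+\lambda)}-C(1+\lambda^2)\frac{\delta^2}\tau\Big).$$

The right side is positive under (3.1), for large $C_*$ and small $c_*$. Indeed, if $\lambda\le1$ then $\delta^2/\tau\le1/C_*$. If $\lambda>1$, then $\delta^2/\tau\le\delta$ and $\lambda\le\sqrt{c_*}\log(1/\delta)$. Thus no point of $V$ minimizes $\mathcal A$.

Outside the closures of the unlabeled clusters and their collars, (5.8) gives $\mathcal A\ge\mu_0$. On $\overline U$, (5.9) and the same choice of constants give $\mathcal A\le C\delta^2/\tau<\mu_0$. This locates the minimizers. Each new label preserves the hypothesis of the theorem, so the query count follows by induction.

4\. *Proof of (b).* Write $S=\sum_{z\in\mathcal L}v_z$, where the solution $v_z$ equals $1$ at $z$ and $0$ at the other labels. There are at least three labels, so some $v_z$ has mean at most $1/3$ on the unlabeled cluster $U$. Give $z$ class 2 and all other labels class 1.

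By (5.5) and (5.9), for small $c$ and $\delta$ we have $S\ge0.99$ and $u_2\le1/3+0.01$ on $\overline U$. There
$$2\mathcal A^2=S^2+(S-2u_2)^2>1.$$
By continuity, $u_1=u_2$ at some point of $\overline\Omega$, and at that point $2\mathcal A^2\le1$. ∎

### 5.3 Proofs from Section 3.2

The next lemma says that a cluster boundary cannot be nearly equidistant from a sparse set of labels. Its proof uses $d\ge2$.

**Lemma 5.6.** *Let $y_0\in\partial U$ have positive principal curvatures, and let $a_0>0$ be less than its distance to the other clusters. Suppose that $a=\operatorname{dist}(U,\mathcal L)\in(0,a_0]$ and that $B_{3a}(y_0)$ contains at most $m_0$ labels. Then some $y\in\partial U$ is at distance at least $(1+2\sigma)a$ from all labels and all other clusters. Here $\sigma\in(0,1/2)$ depends only on $a_0$, $m_0$, $y_0$ and the geometry.*

*Proof.* Choose a small constant $\theta<1$ such that, for all $a\le a_0$, the set $P=\overline U\cap\overline{B_{\theta a}(y_0)}$ is convex and its distance to the other clusters exceeds $a_0$ by a fixed amount. For small $\sigma$, every point of $P$ is then far enough from those clusters.

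Let $z'$ be the projection of a label $z$ onto $P$. For $y\in P$, convexity gives
$$|y-z|^2\ge a^2+|y-z'|^2.$$
So $|y-z|<(1+2\sigma)a$ forces $|y-z'|\le3a\sqrt\sigma$ and $z\in B_{3a}(y_0)$.

Since $d\ge2$, the set $P\cap\partial U$ contains points at every distance in $[0,\theta a]$ from $y_0$. If $6m_0\sqrt\sigma<\theta$, it cannot be covered by $m_0$ balls of radius $3a\sqrt\sigma$. ∎

*Proof of Theorem 3.3(a).* At step $n$, all functions are computed from $\mathcal L_{n-1}$. Let
$$H_n=\max_G\ell,\qquad X=\lambda\Phi(H_n).$$
The sequence $H_n$ is nonincreasing. Counting volume in a fixed ball of $G$ gives $H_n\ge cn^{-1/d}$. Hence, for $n\le c_0N$,
$$X\ge c\,c_0^{-(\alpha+2)/(2d)}E.\tag{5.10}$$
We choose $c_0$ last, so that every error term $CE$ below is as small a multiple of $X$ as needed. Since $\lambda/E$ increases with $\tau$, (5.10) also holds at each step of a schedule $\tau_n\ge\tau$, with that step's values of $\lambda$ and $E$.

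1\. *The queries are separated.* By (5.7), $\max w\ge X/2-C$. By (2.2) and Lemma 5.4(c),
$$2\lambda\Phi(D(x_n))\ge X/2-CE\ge X/4.$$
Convexity of $\Phi$ gives $D(x_n)\ge H_n/8$. Thus $x_1,\dots,x_n$ are $H_n/8$-separated, and $H_n\le Cn^{-1/d}$.

For $y\in\overline G$, let $s=\min\{D(y)/2,t_0\}$. Moving a distance at most $s$ along the normal gives a point of $G$ with $\ell\ge s$. Therefore
$$D\le CH_n\le Cn^{-1/d}\quad\text{on }\overline G.\tag{5.11}$$

Fix a cluster $U$ and put $a=\operatorname{dist}(U,\mathcal L_{n-1})$. By (5.11), there is a constant $n_0$ such that, for $n\ge n_0$, $a$ is at most half the least distance between clusters. So $a\le a_0$ for a fixed pair $y_0,a_0$ as in Lemma 5.6. If $U$ is exposed, such a pair works for all $n\ge1$. From now on we consider only these steps.

2\. *Some background point has much larger $w$ than all of $U$.* We claim that
$$\max w\ge\max_{\overline U}w+c_1X.\tag{5.12}$$
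Lemma 5.4(c) at a point of $\overline U$ nearest to the labels, together with Lemma 5.4(a), gives
$$\max_{\overline U}w\le(1+\varepsilon)\lambda\Phi(a)+C_\varepsilon E.\tag{5.13}$$
If $a\le H_n/8$, take $\varepsilon=1$. The right side is then at most $X/4+CE$, and (5.12) follows.

Otherwise $a\asymp H_n$, by (5.11). Step 1 bounds the number of labels in $B_{3a}(y_0)$ by a constant. Take $y$ and $\sigma$ from Lemma 5.6, decreasing $\sigma$ so that $\sigma a_0\le t_0$, and put $x=y+\sigma a\nu(y)$.

The ball $B_{(1+\sigma)a}(x)$ contains no label and meets no cluster other than $U$. Apply Lemma 5.5 with $R=(1+\sigma)a$, $s=\sigma a$ and $\varepsilon=\sigma/4$. Since $\Phi(R)\ge(1+\sigma)\Phi(a)$,
$$w(x)\ge\min\Big\{\big(1-\tfrac\sigma4\big)(1+\sigma)\lambda\Phi(a),\ \min_{\overline U}w+\tfrac12\lambda\Phi(\sigma a)\Big\}-C.$$
Use (5.13) with $\varepsilon=\sigma/4$ for the first entry, and Lemma 5.4(a) for the second. This gives
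$$w(x)-\max_{\overline U}w\ge\min\Big\{\tfrac\sigma4\lambda\Phi(a),\ \tfrac12\lambda\Phi(\sigma a)\Big\}-CE\ge c_1X,$$
which proves (5.12).

3\. *The query stays away from $U$.* Let $c_2$ be small. By Lemma 5.4(b) and (5.11), every point within $c_2H_n$ of $U$ satisfies
$$w\le\max_{\overline U}w+CE+Cc_2X\le\max_{\overline U}w+c_1X/2.$$
By (2.2) and (5.12), no such point is queried. Hence $\operatorname{dist}(x_n,U)\ge c_2H_n\ge cn^{-1/d}$. ∎

*Proof of Theorem 3.3(b).* For $n\le cN$ and small $\delta$ we have $cn^{-1/d}\ge\eta$. So the lower bound follows from (a).

For the upper bound, note that $h\le C$, and take $\kappa\le1/(2\alpha+4)$. Suppose $x_n$ is wasted, and let $U$ be a cluster at distance at least $\eta$ from the labels. By (5.4) and the identity $\lambda^2h^{\alpha+2}=E^2$,
$$\min_{\overline U}S\le C\delta^{1-\kappa(\alpha+2)}E^{-2}\le C\sqrt\delta.$$
At a fixed interior point of $U$, (5.7) gives $w\ge c\sqrt\tau-C$. These two bounds and (2.2) imply, for small $\delta$, that
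$$w(x_n)\ge c_3E,\tag{5.14}$$
with $c_3$ independent of $\kappa$.

Suppose an earlier wasted query $z$ satisfies $|x_n-z|\le\kappa h$. We join the two points by a path in $G$. If $t(z)\ge2\kappa h$, use the segment $[z,x_n]$. Otherwise translate that segment by $6\kappa h\,\nu$, where $\nu$ is the normal at the point of $\Gamma$ nearest to $z$, and add the two connecting sides. For small $\kappa$, the signed distance to $\Gamma$ grows at rate at least $1/2$ in the direction $\nu$ throughout this region.

In either case the path has length at most $13\kappa h$, so $D\le13\kappa h$ along it. Its endpoints lie in $G_\eta$, so $\int ds/t\le C+C\log(h/\eta)$. Since $w(z)=0$, (5.6) gives
$$w(x_n)\le C+C\lambda(\kappa h)^{1+\alpha/2}+C\kappa\log(1/\delta)\le C+C\kappa E.$$
This contradicts (5.14) once $\kappa$, and then $\delta_0$, are small. The wasted queries are therefore $\kappa h$-separated, and there are at most $Ch^{-d}=CN$ of them. ∎

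### 5.4 Proofs from Section 3.3

*Proof of Theorem 3.5.* Write (2.1) as $LS=k^2S$, where
$$L=\Delta+b\cdot\nabla,\qquad b=\nabla\log(\gamma\rho^2),\qquad k^2=\frac\tau{\rho\gamma}.$$
Let $H=\max D\le1/2$ be attained at $x_0\in\overline\Omega$. We have $D^{-\alpha}\le\gamma\le2D^{-\alpha}$ and $\rho_{\max}/\rho_{\min}\le e^{d/600}$. The proof has four steps.

1\. *Nearly farthest points lie in $F$.* We use randomized rounding. Given $x\in\overline\Omega$, let $Y$ be a random vertex of the cube with independent coordinates and mean $x$. For each label $z$,
$$|Y-z|^2=|x-z|^2+R^2-|x|^2-2(Y-x)\cdot z.$$
Hoeffding's inequality gives $\mathbb P\big((Y-x)\cdot z>R^2/20\big)\le e^{-d/800}$. Since $|\mathcal L|<e^{d/800}$, some vertex avoids all these events. Hence
$$H^2\ge D(x)^2+0.9R^2-|x|^2.$$
If $D(x)\ge0.99H$, then $H^2-D(x)^2\le0.08R^2$. So $|x|^2\ge0.82R^2$ and $x\in F$. In particular, $x_0\in Q$.

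2\. *An upper bound on $w$.* Let $q=\alpha/8$ and $g=a(D/H)^q$, where $a>0$ solves
$$a^2+a=\frac{\tau H^{\alpha+2}}{q^2\rho_{\min}}.$$
We have $b\cdot\nabla D\le(1-\alpha+d/300)/D$ and $\alpha-d-d/300\ge2q$. By (5.1),
$$\frac{Le^{-g}}{e^{-g}}\ge\frac{q^2g^2+qg(\alpha+1-q-d-d/300)}{D^2}\ge\frac{q^2(g^2+g)}{D^2}\ge\frac{\tau D^\alpha}{\rho_{\min}}\ge k^2.$$
The third inequality uses $2q\le\alpha+2$. Comparison over a period cell gives $w\le a(D/H)^q$.

3\. *A lower bound on $w(x_0)$.* Let $r=H/\alpha$. On $B_r(x_0)$ we have $|b|\le2/r$ and $k^2\ge\tau H^\alpha/(8\rho_{\max})$. Let $a'>0$ solve
$$a'^2+a'=\frac{\tau H^{\alpha+2}}{16\alpha^3\rho_{\max}},$$
and put $\phi=\exp\big(a'(|y-x_0|^2/r^2-1)\big)$. Then
$$\frac{L\phi}\phi\le\frac{4a'^2+(2d+4)a'}{r^2}\le\frac{2\alpha^3(a'^2+a')}{H^2}\le k^2.$$
Comparison gives $w(x_0)\ge a'$. Since $a'\le a$,
$$\frac{a'}a\ge\frac{a'^2+a'}{a^2+a}\ge\frac{e^{-d/600}}{1024\,\alpha}.$$
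This bound does not depend on $\tau$.

4\. *The query is nearly farthest.* Let $x$ be the minimizer in the statement. From $\mathcal A(x)\le\mathcal A(x_0)$ we get $w(x)\ge w(x_0)-\frac12\log J$. From $\mathcal A(x)\le1/J$ we get $w(x)\ge\frac12\log J$. Adding these gives $w(x)\ge a'/2$. By step 2,
$$\log\frac H{D(x)}\le\frac8\alpha\Big(\frac d{600}+\log(2048\,\alpha)\Big)\le0.01$$
for all large $d$ and all $\alpha\ge3d/2$. Thus $D(x)\ge0.99H$, and step 1 gives $x\in F$. ∎
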